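# Limiting Loss Rates for Large-Catalogue Video-on-Demand with Repacking: Locality, and an Exact Formula for Unit Uplinks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the loss network model of peer-to-peer video-on-demand with repacking, when the catalogue grows with the number of peers and the storage per peer stays fixed. We first show that, for every storage size, uplink capacity and load, the carried traffic converges along any locally convergent sequence of placements with uniformly integrable request rates. Its limit depends only on the local limit of the placements. We then compute this limit when each peer serves one request at a time and the local limit is a Galton–Watson tree. This case includes the modified proportional-to-product placement of Tan and Massoulié, random placements with prescribed replica counts, and Zipf popularities with exponent below one. The answer is a variational formula over distributions of random prices, valid at all loads, which also gives the acceptance probability of each content class. Finally, we show that the usual tree recursion gives the wrong normalizing constant for overloaded regular placements with unit uplinks and large storage.

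## I. Introduction

A peer-to-peer (P2P) Video-on-Demand system serves requests from the caches of many small boxes, and sends those it cannot serve to a data center. Its basic performance measure is the fraction of traffic that the boxes carry.

Tan and Massoulié [1] modelled such a system as a loss network with *repacking*. A new request is accepted if it can be served together with all ongoing ones, possibly after moving some of them to other boxes. For a fixed catalogue, Kelly's large-capacity theory [2] gives the limiting acceptance probabilities. That theory does not apply when the catalogue grows with the number of boxes, because each content then has few replicas and few requests. For this "large catalogue" regime, [1] gives a lower bound on the loss. It also shows, using a stricter acceptance rule, that the loss of an underloaded system vanishes as storage grows.

This leaves open what the loss is at a given storage size and load, and even whether it has a limit. The difficulty is that repacking makes feasibility a global constraint. A request may be rejected because a set containing a positive fraction of the catalogue is exactly saturated.

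We prove two results.

- **Locality (Theorem 1).** For any storage, uplink capacity and load, acceptance probabilities are determined, on average over contents, by bounded neighbourhoods in the placement graph. Hence the carried traffic converges along every locally convergent sequence of placements with uniformly integrable rates.
- **Exact solution (Theorem 2).** When each box serves one request at a time and the local limit is a Galton–Watson tree, the limit is given by an explicit variational formula. In place of Kelly's Lagrange multipliers, each box has a random price.

The second is our main result. For boxes that serve several requests at once, we prove that the limit exists but do not obtain such a formula.

Section II reviews related work and Section III describes the model. Section IV proves locality. Section V states the exact solution and compares it with the classical approximations. The longer proofs are in the Appendix.

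## II. Related Work

Leconte, Lelarge and Massoulié [3], [4] solved a static version of the large catalogue model, using methods from the theory of matchings on infinite graphs [5]. In that version, independent demands are drawn once and a maximum matching is served. The same kind of model underlies work on sparse flexibility designs, such as [6]. In the loss network, the demands are instead *conditioned* on being fully matchable. This event is exponentially unlikely, so the laws of large numbers in [3], [4] do not describe it.

For operation without repacking, [7] gives a mean-field approximation, and [8] proves asymptotic optimality results when arrival rates scale with the number of servers. Zachary and Ziedins [9] study loss networks as Markov random fields, an approach suited to constraints of bounded range. We know of no exact result covering all loads for the large catalogue model with repacking.

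Feasible request vectors form a transversal polymatroid. The analogous counting problem for graphic matroids concerns spanning forests. Bencs and Csikvári [10] solved it on regular graphs of large girth, and [11] treats convergent graph sequences. These works use matching polynomials and determinants, which play no role here.

Our proofs borrow several tools.

- Lemma 1 is a version, for Poisson weights, of known consequences of the log-concavity of matroid polynomials [12], [13]. The closest statement is that of Chen, Chen, Chen, Yin and Zhang [14]. We include a proof, which uses the Bochner method of [15] and a localization argument in the style of [16].
- Lemma 3(a) is the threshold argument of Bollobás and Thomason [17].
- The upper bound in Theorem 2 uses the interpolation method [18], [19], with a treatment of prescribed degrees inspired by Salez [20].
- The lower bound follows the scheme of Aizenman, Sims and Starr [21].

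The main additional ingredient is a perturbation under which the effect of repacking is described by local prices. These prices are asymptotically independent, which makes the two bounds meet.

## III. Model Description

A system has a set $\mathcal C$ of $C$ contents, and $B$ boxes. Box $b$ caches a nonempty set $\mathcal J_b$ of at most $M$ contents and serves at most $U$ requests at a time. Content $c$ is stored at $d_c$ boxes. Its requests arrive as a Poisson process of rate $\nu_c>0$ and have unit mean duration. We write $|v|=\sum_c|v_c|$, and $e_c$ for the unit vectors. The load is $\rho=|\nu|/(BU)$.

For $m\in\mathbb Z^{\mathcal C}$ and $S\subseteq\mathcal C$, put
$$g_m(S)=\sum_{c\in S}m_c-U\,|\{b:\mathcal J_b\cap S\neq\emptyset\}|,\qquad \operatorname{def}(m)=\max_S g_m(S).$$
By Hall's theorem, for $n\ge0$, $\operatorname{def}(n)$ is the least number of requests in $n$ that must go unserved. The stationary law of the ongoing requests is [1], [2]
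$$\pi(n)=\frac1Z\,\frac{\nu^n}{n!}\,\mathbf 1\{\operatorname{def}(n)=0\},\qquad \frac{\nu^n}{n!}:=\prod_c\frac{\nu_c^{n_c}}{n_c!}.$$
The acceptance probability $A_c$ of content $c$ satisfies
$$A_c=\partial\log Z/\partial\nu_c,\qquad \nu_cA_c=\mathbb E_\pi n_c. \tag{1}$$

The function $g_m$ is supermodular. It therefore has a smallest maximizer $S^-(m)$ and a largest maximizer $S^+(m)$, and both increase with $m$ [22]. Since $g_m$ is integer-valued,
$$\begin{aligned}\operatorname{def}(m+e_c)-\operatorname{def}(m)&=\mathbf 1\{c\in S^+(m)\},\\ \operatorname{def}(m)-\operatorname{def}(m-e_c)&=\mathbf 1\{c\in S^-(m)\}.\end{aligned}\tag{2}$$

We keep $M$ and $U$ fixed and let $C\to\infty$. The *$R$-ball* of a content is its rooted neighbourhood of radius $R$ in the content–box graph, marked with the rates. A sequence of systems **converges** to a locally finite random rooted marked graph if the following two conditions hold.

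1. For every $R$, the $R$-ball of a uniformly chosen content converges in law to that of the root.
2. The rates are uniformly integrable. Equivalently, given the first condition, $|\nu|/C$ converges to the mean rate of the root, which is finite.

For random systems that converge in probability, all conclusions below hold in probability, by passing to subsequences.

## IV. Locality Under Arbitrary Placements

### A. The Locality Theorem

**Theorem 1.** Fix $M$ and $U$.

(i) For every integer $\Delta\geq 1$ and every $\varepsilon>0$, there are a radius $R$ and a bounded function $\varphi$ of $R$-balls, continuous in the rates, such that every system with all $d_c,\nu_c\le\Delta$ satisfies
$$\sum_c\big|\nu_cA_c-\varphi(R\text{-ball of }c)\big|\le\varepsilon C .$$

(ii) Along every convergent sequence of systems, $C^{-1}\sum_c\nu_cA_c$ and $C^{-1}\log Z$ converge. Their limits depend only on the law of the limiting rooted graph. ◇

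No assumption is made on the load, on expansion, or on short cycles. The theorem concerns the *probability* of acceptance. Whether a particular request is accepted may still depend on the state far away.

To prove it, we build a process with local transition rates whose mean occupancies come close to those of $\pi$ in bounded time.

### B. Fast Relaxation

Call $W:\mathbb N^{\mathcal C}\to[0,1]$ *admissible* if it is nonincreasing, has finite nonempty support, and for every $n$ the matrix
$$\big(W(n+e_c)W(n+e_{c'})-W(n)W(n+e_c+e_{c'})\big)_{c,c'}\tag{3}$$
is positive semidefinite. Let
$$\pi_W(n)\propto W(n)\frac{\nu^n}{n!},\qquad \lambda_c(n)=\nu_c\frac{W(n+e_c)}{W(n)}\le\nu_c .$$
Write $\nabla_cF(n)=F(n+e_c)-F(n)$, and $\mathrm{KL}$ for relative entropy.

**Lemma 1.** Let $W$ be admissible.

(a) For every $F$, $\ \operatorname{Var}_{\pi_W}F\le\mathbb E_{\pi_W}\sum_c\lambda_c(\nabla_cF)^2$.

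(b) For every vector $a$, $\ \log\mathbb E_{\pi_W}e^{a\cdot n}\le\sum_c(e^{a_c}-1)\,\mathbb E_{\pi_W}n_c$.

(c) Let $\mu$ be a law with the same support as $W$, and put $r_c(n)=(n_c+1)\mu(n+e_c)/\mu(n)$. Then
$$\mathrm{KL}(\mu\|\pi_W)\le\mathbb E_\mu\sum_c(r_c-\lambda_c)\log(r_c/\lambda_c),$$
where terms with $r_c=\lambda_c=0$ are omitted. ◇

The proof is in Appendix B.

### C. A Perturbed Network

Suppose that all $d_c,\nu_c\le\Delta$. Put $L=U\Delta$ and $\Omega=\{0,\dots,L\}^{\mathcal C}$, so that $\Omega$ contains all feasible vectors. Fix parameters $\beta,K\ge1$ and $\delta\in(0,1]$, and a sign $\sigma$.

Let $N=(N_c)$ be independent unit-rate Poisson processes. For $y\in\mathbb R$, set
$$w(y)=\delta e^{K(y-\beta)},\qquad \xi_y=N(w(y)).$$
Define
$$W_\xi(n)=\mathbf 1\{n\in\Omega\}\exp\Big(-\int_0^\beta\operatorname{def}(n+\sigma\xi_y)\,dy\Big),$$
$$Y_c(n,\xi)=\int_0^\beta\mathbf 1\{c\in S^\sigma(n+\sigma\xi_y)\}\,dy .$$
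Write $\pi_\xi=\pi_{W_\xi}$ and $Z_\xi=\sum_nW_\xi(n)\nu^n/n!$.

The points of $\xi$ act as rare extra requests when $\sigma=+$, and as rare private servers when $\sigma=-$. The quantity $Y_c$ is the logarithm of a price attached to content $c$.

**Lemma 2.** The weights $\mathbf 1\{\operatorname{def}=0\}$ and $W_\xi$ are admissible. Moreover, for any rate vector $\nu$,
$$-\beta|\xi_\beta|\le\log Z_\xi-\log Z\le\beta|\xi_\beta|+e^{-\beta}|\nu|.\tag{4}$$
◇

*Proof.* By (2), the second difference of $\operatorname{def}$ at $m$ in directions $c,c'$ equals $\mathbf 1\{c'\in S^+(m+e_c)\setminus S^+(m)\}$. When it equals one, write $c\sim c'$ at $m$. This happens exactly when $c,c'\notin S^+(m)$ and some set containing both has value $\operatorname{def}(m)-1$.

The relation $\sim$ is symmetric. It is also transitive. Indeed, if $S$ and $S'$ witness $c\sim c'$ and $c'\sim c''$, then $S\cap S'$ contains $c'$ and has value at most $\operatorname{def}(m)-1$. By supermodularity, $S\cup S'$ witnesses $c\sim c''$. The indicator matrix of a symmetric transitive relation is positive semidefinite, which settles the first weight.

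For $W_\xi$, let $I_{cc'}$ be the set of $y\in[0,\beta]$ such that $c\sim c'$ at $n+\sigma\xi_y$, and let $\ell_{cc'}$ be its length. For fixed $c'$, the sets $I_{cc'}$ are nested, because $S^+$ is monotone. Transitivity then gives $\ell_{cc''}\ge\min(\ell_{cc'},\ell_{c'c''})$. So each relation $\{\ell_{cc'}>x\}$ is symmetric and transitive, and the matrix
$$1-e^{-\ell_{cc'}}=\int_0^\infty e^{-x}\,\mathbf 1\{\ell_{cc'}>x\}\,dx$$
is positive semidefinite. Without the restriction to $\Omega$, (3) is this matrix multiplied on both sides by $\operatorname{diag}(W_\xi(n+e_c))$. The restriction only zeroes some rows and the corresponding columns, and increases some diagonal entries.

Finally, removing $\xi$ changes each exponent by at most $\beta|\xi_\beta|$. Every $n$ can be written as $n'+k$ with $n'$ feasible and $|k|=\operatorname{def}(n)$, and $n!\ge n'!\,k!$. Hence
$$Z\le\sum_{n\in\Omega}e^{-\beta\operatorname{def}(n)}\frac{\nu^n}{n!}\le Z\exp(e^{-\beta}|\nu|).\qquad\blacksquare$$

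The next lemma says that prices are concentrated, have bounded total sensitivity to each request, and are approximately local. It is proved in Appendix C.

**Lemma 3.** The following hold for every $n\in\Omega$.

(a) $\operatorname{Var}_\xi Y_c(n,\xi)\le\kappa^2/K^2$, where $\kappa$ is a universal constant.

(b) If $\sigma=+$, then for every $c'$,
$$\sum_c\mathbb E_\xi\big|Y_c(n+e_{c'},\xi)-Y_c(n,\xi)\big|\le\frac1{Kw(0)} .$$

(c) For every $\eta>0$ there is a rule $\tilde Y_c(n,\xi)\in[0,\beta]$ such that
$$\sum_c\mathbb E_\xi|Y_c-\tilde Y_c|\le\eta C.$$
The rule reads only the graph, $n$ and $\xi$ within some distance $R_0$ of $c$. The rule and $R_0$ depend only on $M,U,\Delta,\beta,K,\delta,\sigma,\eta$. ◇

### D. Proof of Theorem 1

Let $\theta\in(0,1]$ and $a\in[-1,1]^{\mathcal C}$. Lemmas 1(b) and 2 give
$$\log Z(\nu e^{\theta a})-\log Z(\nu)\le\theta\,\mathbb E_\pi[a\cdot n]+\theta^2|\nu| .\tag{5}$$
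For any law $\mu$ on $\Omega$, the entropy inequality gives
$$\theta\,\mathbb E_\mu[a\cdot n]\le\mathrm{KL}(\mu\|\pi_\xi)+\log Z_\xi(\nu e^{\theta a})-\log Z_\xi(\nu).$$
Apply (4) and (5), average over $\xi$, and maximize over $a$. This yields
$$|\mathbb E_\mu n-\mathbb E_\pi n|\le\frac{\mathbb E_\xi\mathrm{KL}(\mu\|\pi_\xi)+(2\beta\delta+e^{1-\beta}\Delta)C}{\theta}+\theta\Delta C.\tag{6}$$

*1) An averaged process.* Take $\sigma=+$. By (2), the birth rates of $\pi_\xi$ are $\lambda^\xi_c=\nu_c\mathbf 1\{n_c<L\}e^{-Y_c}$. Consider the process $n(s)$ started at $0$, with birth rates $\bar\lambda_c=\mathbb E_\xi\lambda_c^\xi$ and death rates $n_c$. Let $\mu_s$ be its law, and put $\mathcal H(s)=\mathbb E_\xi\mathrm{KL}(\mu_s\|\pi_\xi)$.

For $s>0$ the law $\mu_s$ has full support in $\Omega$. With $r_c$ as in Lemma 1(c),
$$\begin{aligned}\mathcal H'(s)&=\mathbb E_\xi\mathbb E_{\mu_s}\sum_c(\bar\lambda_c-r_c)\log(r_c/\lambda^\xi_c)\\ &\le-\mathcal H(s)+\mathbb E_{\mu_s}\sum_{c:\,n_c<L}\operatorname{Cov}_\xi(\lambda_c^\xi,\log\lambda_c^\xi).\end{aligned}$$
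Here we wrote $\bar\lambda_c-r_c=(\lambda^\xi_c-r_c)+(\bar\lambda_c-\lambda_c^\xi)$ and applied Lemma 1(c) to the first part.

Each covariance is at most $\nu_c\operatorname{Var}_\xi Y_c$, since $e^{-y}$ is 1-Lipschitz on $y\ge0$. Also $\mathcal H(0)\le|\nu|$. By Lemma 3(a),
$$\mathcal H(T)\le\Delta C\,(e^{-T}+\kappa^2/K^2).$$
Choose $\theta$, then $\beta$, then $\delta$, then $K$ and $T$, so that the right side of (6) with $\mu=\mu_T$ is at most $\varepsilon C/3$.

*2) A local process.* Let $\tilde n(s)$ be defined in the same way, with $\tilde Y_c$ in place of $Y_c$. By Lemma 3(b), the map $n\mapsto\bar\lambda(n)$ is Lipschitz in $\ell^1$ with constant $\Gamma=\Delta(1+1/(Kw(0)))$. Couple births and deaths maximally. Gronwall's inequality and Lemma 3(c) give
$$\mathbb E|n(T)-\tilde n(T)|\le\eta\,\Delta Te^{\Gamma T}C.$$
Since $\Gamma$ and $T$ do not depend on $\eta$, this is at most $\varepsilon C/3$ for small $\eta$.

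Now generate $\tilde n$ from birth attempts at rate $\Delta$ at each content. For information to reach $c$ from distance greater than $kR_0$, there must be a time-ordered chain of $k$ attempts ending at $c$, with consecutive attempts within distance $R_0$. This has probability at most $(v\Delta T)^k/k!$, where $v$ bounds the size of an $R_0$-ball.

Let $\varphi$ be the mean of $\tilde n_c(T)$ when the process is run on the $R$-ball of $c$ alone. It is bounded and continuous in the rates. For large $R$ it is within $\varepsilon/3$ of $\mathbb E\tilde n_c(T)$. This proves (i).

*3) Convergent sequences.* Set $\nu'_c=\min(\nu_c,\Delta)$ if $d_c\le\Delta$. Otherwise set $\nu'_c=0$, which amounts to deleting $c$. By (1), the resulting stationary law $\pi'$ satisfies
$$\mathrm{KL}(\pi'\|\pi)\le\log Z(\nu)-\log Z(\nu')\le|\nu-\nu'|.$$
So (5) and the entropy inequality give $|\mathbb E_{\pi'}n-\mathbb E_\pi n|\le|\nu-\nu'|/\theta+\theta|\nu|$.

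By uniform integrability, $\limsup_C|\nu-\nu'|/C\to0$ as $\Delta\to\infty$. Applying (i) to the truncated systems therefore proves the claim for $C^{-1}\sum_c\nu_cA_c$. The claim for $\log Z$ follows by dominated convergence from
$$\log Z(\nu)=\int_0^1\sum_c\nu_cA_c(s\nu)\,ds.\qquad\blacksquare$$

## V. Exact Solution Under Random Placement

Throughout this section $U=1$ and $M\ge2$.

Let $\mathcal P$ be the law of a pair $(\nu,D)\in(0,\infty)\times\mathbb N$, representing the rate and replica count of a typical content. Assume that $\mathbb E\nu<\infty$ and $0<\mathbb ED<\infty$. The Galton–Watson tree $\mathbb T(\mathcal P,M)$ is built as follows. The root content has mark $(\nu,D)\sim\mathcal P$ and $D$ boxes. Each box has $M-1$ further contents. Each of these has an independent mark drawn from $\mathcal P$ size-biased by $D$, and $D-1$ further boxes.

By the standard branching approximation [23], this tree is the limit in each of the following cases.

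- The modified proportional-to-product placement of [1], in which each cache slot independently holds $c$ with probability $\nu_c/|\nu|$. Given $\nu$, the count $D$ is Poisson with mean $M\nu/\rho$. The rates may form finitely many classes, or follow a Zipf law with exponent below one.
- Uniformly random placement with prescribed replica counts, when the empirical law of $(\nu_c,d_c)$ converges to $\mathcal P$ together with its means.
- Any biregular placement with equal, fixed rates and girth tending to infinity.

### A. The Price Functional

A *trial* $\zeta$ is the law of a random probability measure $Q$ on a fixed bounded interval $[1,t_{\max}]$. The value $t_{\max}$ may depend on the trial.

Draw $Q_1,Q_2,\dots$ independently from $\zeta$. Given these, draw independent *content prices* $t_i\sim Q_i$. We write $\langle\cdot\rangle$ for the average over the prices given the $Q_i$, and $\mathbb E$ for all remaining averages. Put
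$$\Lambda_k(\zeta)=\mathbb E\log\langle\max(t_1,\dots,t_k)\rangle .$$

A *box price* is the maximum of $M-1$ content prices. Draw $(\nu,D)\sim\mathcal P$ independently, form $D$ box prices from disjoint groups of content prices, and sort them as $\tau_{(1)}\le\dots\le\tau_{(D)}$. Define
$$H_\zeta(x)=\sum_{k=0}^D\frac{x^k}{k!}\big\langle\tau_{(k+1)}\cdots\tau_{(D)}\big\rangle,$$
$$\Phi(\zeta)=\mathbb E\log H_\zeta(\nu)-\Big(1-\frac1M\Big)\,\mathbb E[D]\,\Lambda_M(\zeta).$$

### B. The Variational Formula

**Theorem 2.** Let $U=1$ and $M\ge2$, and consider any sequence of systems converging to $\mathbb T(\mathcal P,M)$. Then
$$\lim_{C\to\infty}\frac1C\log Z=\inf_\zeta\Phi(\zeta).\tag{7}$$
Moreover, for every sequence of trials with $\Phi(\zeta_j)\to\inf\Phi$ and every bounded continuous function $u$,
$$\lim_{C\to\infty}\frac1C\sum_cu(\nu_c,d_c)\,\nu_cA_c=\lim_{j\to\infty}\mathbb E\Big[u(\nu,D)\,\nu\,\frac{H_{\zeta_j}'(\nu)}{H_{\zeta_j}(\nu)}\Big].\tag{8}$$
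In particular, both limits in (8) exist. ◇

Taking $u=1$ gives the total carried traffic, and other choices give that of each popularity class. Since $e^{-|\nu|}Z$ is the probability that independent Poisson demands can all be served, (7) also gives the exponential rate of that event.

The ratio $H'_\zeta/H_\zeta$ has a simple reading. A content uses its boxes from the cheapest up. When it has $k$ ongoing requests, it admits a new one with probability $1/\tau_{(k+1)}$, and admits none if $k=D$.

The proof is in Appendix A.

**Remark 1.** Two classical formulas appear as special trials. If all prices equal $1$, then $1-H'_\zeta(\nu)/H_\zeta(\nu)$ is Erlang's loss formula with $D$ servers. If all prices equal $t$, then
$$\Phi=\mathbb E\log\sum_{k\le D}\frac{(\nu/t)^k}{k!}+\frac{\mathbb ED}{M}\log t\le\frac{\mathbb E\nu}{t}+\frac{\mathbb ED}{M}\log t.\tag{9}$$
In the examples above, $\mathbb ED/M=\lim B/C$. The right side of (9) is then Kelly's dual objective for a single pooled resource. It is minimized at $1/t=\min(1,1/\rho)$, the acceptance probability found in [1] for a fixed catalogue. ◇

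### C. Failure of the Usual Tree Recursion

Take $D\equiv M$ and $\nu\equiv\rho$. On a finite tree, $Z$ can be computed by recording whether each subtree is forced to use its parent box. The homogeneous fixed points of this recursion solve
$$x=\frac{\mathbb E[\rho^{X+1}/(X+1)!]}{\mathbb E\sum_{k\le X}\rho^k/k!},\qquad X\sim\mathrm{Bin}(M-1,q),\quad q=\frac1{1+(M-1)x}.$$
The corresponding Bethe prediction for $C^{-1}\log Z$ is
$$\Phi_0(x)=\log\mathbb E\sum_{k\le\mathrm{Bin}(M,q)}\frac{\rho^k}{k!}+\log\frac1q-(M-1)\log(1+qx).$$
This is the limit of $\Phi$ along the trials $Q=(1-x/t)\delta_1+(x/t)\delta_t$ as $t\to\infty$. The usual recursion thus allows only the prices $1$ and $\infty$, and these do not suffice.

**Corollary 1.** Let $U=1$, $D\equiv M$ and $\nu\equiv\rho>1$. For all sufficiently large $M$,
$$\lim_{C\to\infty}C^{-1}\log Z<\inf_{x\ge0}\Phi_0(x).$$
Hence no homogeneous fixed point of the tree recursion gives the correct value. ◇

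*Proof.* By (7) and (9), the left side is at most $1+\log\rho<\rho$.

Since $(M-1)qx=1-q$, the last two terms of $\Phi_0$ sum to at least $\log(1/q)-1+q\ge0$. The first term is nonnegative. If $q\le e^{-\rho-1}$, it follows that $\Phi_0\ge\rho$. For larger $q$, the first term tends to $\rho$ uniformly as $M\to\infty$. So $\liminf_M\inf_x\Phi_0(x)\ge\rho$. ∎

## VI. Conclusion

At fixed storage and any load, the loss network with repacking has a limit along every convergent sequence of systems. For unit uplinks and Galton–Watson local limits, we have computed it. The answer replaces Kelly's multipliers by random prices, and it can differ from the prediction of the usual tree recursion.

Three questions remain. The first is to find the formula for $U\ge2$, where prices become vectors and the convexity inequality in Stage 2 below is no longer available. The second is to determine when the infinite-dimensional infimum in (7) reduces to finitely many parameters. The third is to use (8) to optimize the replica counts.

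## Appendix

### A. Proof of Theorem 2

By Theorem 1, the limit $f(\mathcal P)=\lim C^{-1}\log Z$ exists and can be computed along any sequence converging to $\mathbb T(\mathcal P,M)$. We proceed in five stages.

We shall use the following expansion. Let $X_1,\dots,X_k$ take values in $[1,e^\beta]$ under some average $\langle\cdot\rangle$. Write $\max_iX_i=e^\beta-\int_1^{e^\beta}\prod_i\mathbf 1\{X_i\le x\}\,dx$ and expand the logarithm:
$$\log\langle\max_iX_i\rangle=\beta-\sum_{l\ge1}\frac{e^{-\beta l}}{l}\int_{[1,e^\beta]^l}\Big\langle\prod_{i\le k}\prod_{r\le l}\mathbf 1\{X_i^{(r)}\le x_r\}\Big\rangle\,dx.\tag{10}$$
Here $X^{(1)},X^{(2)},\dots$ are independent copies of the vector $X$.

*1) Reduction to bounded marks with spare replicas*

Call $\mathcal P$ *tame* if it is the law of $(\nu,\mathrm{Bin}(D^0,p))$, where $0<p<1$ and $\nu,D^0\le\Delta$ for some integer $\Delta$. We show that it suffices to prove (7) for tame laws.

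Put $F_\zeta(x)=\mathbb E\prod_{r\le l}Q([1,x_r])$. Applied to content prices and averaged, (10) expresses $\Lambda_k$ with integrand $F_\zeta(x)^k$. So $\Lambda_k$ is concave in $k\geq 0$, with $\Lambda_0=0$. Hence
$$\Psi(\zeta):=\Lambda_{M-1}-(1-1/M)\Lambda_M\ge0.$$
Since $\mathbb E\log H_\zeta(0)=\mathbb E[D]\Lambda_{M-1}$, we have
$$\Phi(\zeta)=\mathbb E\log\frac{H_\zeta(\nu)}{H_\zeta(0)}+\mathbb E[D]\,\Psi(\zeta).$$
The coefficients $\langle\tau_{(k+1)}\cdots\tau_{(D)}\rangle$ are nonincreasing in $k$, so the logarithm lies in $[0,\nu]$.

Given $\mathcal P$, let $\mathcal P'$ be the law of $(\nu',D')=(\min(\nu,\Delta),\mathrm{Bin}(\min(D,\Delta),p))$, and let $\Phi'$ be its functional. Then
$$|\Phi(\zeta)-\Phi'(\zeta)|\le\mathbb E[\nu;\,(\nu,D)\ne(\nu',D')]+\mathbb E[D-D']\,\Psi(\zeta).$$
Unit prices show that both infima are at most $\mathbb E\nu$. Both may therefore be restricted to trials with $\Psi\le\mathbb E\nu/\mathbb ED'$. It follows that $\inf\Phi'\to\inf\Phi$ as $\Delta\to\infty$ and $p\to1$.

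In the same limit, $\mathbb T(\mathcal P',M)$ converges in law to $\mathbb T(\mathcal P,M)$, and the mean rates converge. Theorem 1 applied to a diagonal sequence gives $f(\mathcal P')\to f(\mathcal P)$.

In Stages 2–4, $\mathcal P$ is tame. Give each of $C$ contents an independent mark $(\nu,D^0)$ and $D^0$ stubs. Let $G(C,B)$ be obtained by adding $B$ boxes in turn, each taking $M$ uniformly chosen free stubs. If $B/C\to\mathbb ED/M$, then $G(C,B)$ converges in probability to $\mathbb T(\mathcal P,M)$.

Because $p<1$, a positive fraction of the stubs stays free, except with exponentially small probability. We discard such exceptional events, since all log-partition functions below are $O(C)$ in conditional mean. A free stub then belongs to any given content with probability $O(1/C)$. Sampling boundedly many stubs with or without replacement differs by $O(1/C)$ in total variation.

*2) The upper bound*

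Fix a trial $\zeta$, and $\beta$ with $t_{\max}\le e^\beta$. A *phantom* is a box that takes a single stub and carries a box price $\tau$, generated as in Section V-A. Its $M-1$ laws $Q_i$ are part of the random system, while its prices $t_i$ are part of the state.

Give a state $(n,\text{prices})$, with $n\in\Omega$, the weight
$$\max\Big(e^{-\beta\cdot\#\text{unserved requests}}\prod_{\text{idle phantoms}}\tau\Big),$$
where the maximum is over assignments of requests to boxes and phantoms. The partition function is obtained by averaging this weight over the prices and summing against $\nu^n/n!$. Let $\mathcal F(B,j)$ be its expected logarithm with $B$ boxes and $j$ phantoms. Note that $\mathcal F(B,0)\ge\mathbb E\log Z(G(C,B))$.

In a given state, let $X_c\in[1,e^\beta]$ be the factor by which the weight grows when a box storing only $c$ is added. A box serves at most one request. So adding a box with cache $\mathcal J$ multiplies the weight by $\max_{c\in\mathcal J}X_c$, and adding a phantom at $c$ multiplies it by $\max(X_c,\tau)$.

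Apply (10) under the Gibbs law of the system with $B$ boxes and $j$ phantoms. For given copies of the state, let $F(x)$ be the average of $\prod_{r\le l}\mathbf 1\{X_c^{(r)}\le x_r\}$ over the owner $c$ of a uniform free stub. Up to a total error $O(1/C)$, the quantities
$$\mathcal F(B+1,j)-\mathcal F(B,j),\qquad\mathcal F(B,j+1)-\mathcal F(B,j),\qquad\Lambda_M(\zeta)$$
are given by the expectation of (10) with integrands $F^M$, $FF_\zeta^{M-1}$ and $F_\zeta^M$ respectively. By convexity,
$$F^M-MFF_\zeta^{M-1}+(M-1)F_\zeta^M\ge0.$$
Therefore
$$\mathcal F(B,j+1)\ge\tfrac1M\,\mathcal F(B+1,j)+\big(1-\tfrac1M\big)\big(\mathcal F(B,j)+\Lambda_M(\zeta)\big)-O(1/C).\tag{11}$$

Start with no boxes and $P=\lfloor C\,\mathbb ED\rfloor$ phantoms. Remove the phantoms one at a time, each time adding a box with probability $1/M$. The number of used stubs is a martingale with bounded increments. It stays within $C^{2/3}$ of $P$ with probability $1-o(1)$, and we stop if it does not. Iterating (11) gives
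$$Cf(\mathcal P)\le\mathcal F(0,P)-(1-1/M)\,P\,\Lambda_M(\zeta)+o(C).$$

With phantoms only, the contents decouple. The rate and phantom count of a content converge in law to $\mathcal P$. The content contributes the factor
$$\sum_{n\le L}\frac{\nu^n}{n!}\Big\langle\max_{k\le\min(n,D)}e^{-\beta(n-k)}\tau_{(k+1)}\cdots\tau_{(D)}\Big\rangle\le H_\zeta(\nu)\exp(\nu e^{-\beta}),$$
where we bounded the maximum by a sum and used $n!\ge k!\,(n-k)!$. Letting $C\to\infty$ and then $\beta\to\infty$ yields $f(\mathcal P)\le\Phi(\zeta)$.

*3) Asymptotic independence of prices*

We now use the perturbed network of Section IV-C with $\sigma=-$. Let $B_C$ be the $C$-th partial sum of an i.i.d. sequence of bounded nonnegative integers with mean $\mathbb ED/M$. Put $G_0=G(C,B_C-\Delta)$, and let $\langle\cdot\rangle_0$ be the average under $\pi_\xi$ on $G_0$. Define, on $G_0$,
$$y_c(n)=\mathbb E_\xi\tilde Y_c(n,\xi),\qquad t_c(n)=e^{y_c(n)}.$$
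Below, $\mathrm{err}$ denotes any quantity bounded by $\mathrm{const}\cdot(1/K+\eta)+o(1)$ as $C\to\infty$. The constant may depend on $\beta$, but not on $K$ or $\eta$.

**Claim 1.** Add to $G_0$ a bounded number of boxes with caches $\mathcal J_1,\dots,\mathcal J_\ell$, each formed from $M$ or $M-1$ uniform free stubs. Let $W^+_\xi$ be the new weight. Then
$$\mathbb E\Big\langle\Big|\frac{W_\xi^+(n)}{W_\xi(n)}-\prod_{i\le\ell}\max_{c\in\mathcal J_i}t_c(n)\Big|\Big\rangle_0\le\mathrm{err}.$$

*Proof.* A new box with cache $\mathcal J$ lowers $\operatorname{def}(m)$ by one exactly when $\mathcal J$ meets $S^-(m)$. The sets $\{y\in[0,\beta]:c\in S^-(n-\xi_y)\}$ are initial intervals. Hence
$$\log\frac{W_\xi^+(n)}{W_\xi(n)}=\sum_{i\le\ell}\max_{c\in\mathcal J_i}Y_c^{[i]}(n,\xi),$$
where $Y^{[i]}$ is computed after the first $i-1$ boxes have been added. All terms lie in $[0,\beta]$. It thus suffices to show that $Y_c^{[i]}$ is within $\mathrm{err}$ of $y_c$ in mean, for each sampled $c\in\mathcal J_i$.

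Condition on the graphs, the rates and $n$. The law of $\xi$ then has density proportional to $W_\xi(n)/Z_\xi$ with respect to its Poisson law. Adding one point to $\xi$ multiplies both $W_\xi(n)$ and $Z_\xi$ by factors in $[1,e^\beta]$. So it multiplies the density by a factor in $[e^{-\beta},e^\beta]$. For fixed $y\in[0,\beta]$, the same holds for the density of the vector $\xi_y$.

The conditional law of $\xi_y$ therefore has a nonincreasing density with respect to independent Poisson variables of mean $e^\beta w(y)=w(y+\beta/K)$. It has a nondecreasing density with respect to those of mean $w(y-\beta/K)$. By Harris's inequality, it lies stochastically between these two product laws.

For $0\le y<\beta$, the event $\{Y_c^{[i]}>y\}$ is a decreasing event of $\xi_y$. Consequently, the quantiles of $Y_c^{[i]}$ under the conditional law and under the Poisson law differ by at most $\beta/K$. By Lemma 3(a), the conditional mean of $|Y_c^{[i]}-\mathbb E_\xi Y_c^{[i]}|$ is at most $(\beta+\kappa)/K$.

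Finally, the local rule is unchanged by the added boxes except at $O(1)$ contents. So Lemma 3(c) gives $\sum_c|\mathbb E_\xi Y_c^{[i]}-y_c|\le\eta C+O(1)$. Given the earlier boxes, each content belongs to $\mathcal J_i$ with probability $O(1/C)$. The claim follows. ∎

**Claim 2.** Let $c_1,\dots,c_k$ own $k$ uniform free stubs, with $k$ fixed. The law of $(t_{c_1},\dots,t_{c_k})$ under $\langle\cdot\rangle_0$ is within expected total variation $o(1)$ of the product of its marginals.

*Proof.* The $t_c$ take values in a finite set that does not depend on $C$. Changing one coordinate of $n$ changes $O(1)$ of them. By Lemma 1(a), for every value $v$ and all signs $a_c$,
$$\operatorname{Var}_{\pi_\xi}\sum_ca_c\mathbf 1\{t_c=v\}=O(C).$$
For any function $X(n)\in[0,1]$, choose $a_c$ to be the sign of $\operatorname{Cov}_{\pi_\xi}(X,\mathbf 1\{t_c=v\})$. The Cauchy–Schwarz inequality gives
$$\sum_c\big|\operatorname{Cov}_{\pi_\xi}(X,\mathbf 1\{t_c=v\})\big|=O(\sqrt C).$$
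Take $X=\prod_{i<k}\mathbf 1\{t_{c_i}=v_i\}$, average over $c_k$, and use induction on $k$. ∎

Let $Q_c$ be the law of $t_c$ under $\langle\cdot\rangle_0$. Let $\zeta_C$ be the law of $Q_c$ when $c$ owns a uniform free stub of $G_0$. This is a trial, determined by $G_0$ and $\xi$. By Claim 2, the prices at sampled stubs are asymptotically generated from $\zeta_C$ exactly as in Section V-A.

*4) The lower bound*

Let $V_C=\mathbb E\log Z_\xi(G(C,B_C))$. We build the systems of sizes $C$ and $C+1$ from the same $G_0$.

The system $G(C,B_C)$ is $G_0$ with $\Delta$ more boxes. All averages inside logarithms below are at least one, so errors pass through the logarithm. Claims 1 and 2 give
$$V_C-\mathbb E\log Z_\xi(G_0)\le\Delta\,\mathbb E\Lambda_M(\zeta_C)+\mathrm{err}.\tag{12}$$

In $G(C+1,B_{C+1})$, at most $\Delta$ boxes store the last content. The first $B_C-\Delta$ of the other boxes form an exact copy of $G_0$. Outside an event of probability $O(1/C)$, the rest of the system consists of:

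- the last content, with rate $\nu$;
- $D$ boxes, each storing it and taking $M-1$ uniform free stubs;
- $B_{C+1}-B_C+\Delta-D$ ordinary boxes.

Up to $o(1)$ in total variation, $(\nu,D)$ has law $\mathcal P$ and is independent of $G_0$, $\xi$ and $B_{C+1}-B_C$. On the exceptional event we use only that the additions do not decrease $Z_\xi$.

Suppose the last content has $k\le D$ requests. Reserve for it any set $I$ of $k$ of its boxes, and ignore its own points of $\xi$. At every level $y$, this can only increase the deficiency. Let $W_\xi^{I}$ be the weight on the old contents when all new boxes outside $I$ are added. Then
$$\frac{Z_\xi(G(C+1,B_{C+1}))}{Z_\xi(G_0)}\ge\Big\langle\sum_{k=0}^D\frac{\nu^k}{k!}\max_{|I|=k}\frac{W^I_\xi(n)}{W_\xi(n)}\Big\rangle_0 .$$
Apply Claim 1 to each of the boundedly many sets $I$, and then Claim 2. The best $I$ consists of the $k$ boxes with the lowest prices, and the ordinary boxes contribute independent factors. Hence
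$$V_{C+1}-\mathbb E\log Z_\xi(G_0)\ge\mathbb E\log H_{\zeta_C}(\nu)+\Big(\frac{\mathbb ED}M+\Delta-\mathbb ED\Big)\mathbb E\Lambda_M(\zeta_C)-\mathrm{err}.$$
Subtracting (12),
$$V_{C+1}-V_C\ge\mathbb E\Phi(\zeta_C)-\mathrm{err}\ge\inf\Phi-\mathrm{err}.$$
Sum over $C$ and use (4):
$$f(\mathcal P)\ge\inf\Phi-\mathrm{const}\cdot(1/K+\eta)-\beta\delta-\Delta e^{-\beta}.$$
Let $\eta\to0$, $K\to\infty$, $\delta\to0$ and $\beta\to\infty$, in this order. Together with Stages 1 and 2, this proves (7).

*5) The acceptance probabilities*

Return to a general $\mathcal P$, and assume $|u|\le1$. For $|\theta|\le1$, multiply each rate by $e^{\theta u(\nu_c,d_c)}$. Formula (7) applies to the modified systems. Denote their normalizing constant by $Z_\theta$ and their functional by $\Phi_\theta$.

Let $x_C$ and $x'_j$ be the expressions under the two limits in (8). By (1) and convexity in $\theta$,
$$C^{-1}\log Z_\theta\ge C^{-1}\log Z+\theta x_C.$$

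The terms of $H_\zeta(x)$, once normalized, define a law of $k$. It is stochastically smaller than the Poisson law of mean $x$, because the price coefficients are nonincreasing. The first two derivatives of $\log H_\zeta$ in $\log x$ are the mean and variance of this law. Therefore
$$|\Phi_\theta(\zeta_j)-\Phi(\zeta_j)-\theta x_j'|\le\mathrm{const}\cdot\mathbb E\min\big(|\theta|\nu,\ \theta^2(\nu+\nu^2)\big)=o(\theta),$$
uniformly in $j$.

Both sequences $x_C$ and $x'_j$ are bounded. Let $x$ and $x'$ be any of their respective limit points. Then
$$\inf\Phi+\theta x\le\inf\Phi_\theta\le\inf\Phi+\theta x'+o(\theta).$$
This holds for both signs of $\theta$, so $x=x'$. This proves (8). ∎

### B. Proof of Lemma 1

(a) The generator
$$\mathcal LF(n)=\sum_c\big[\lambda_c(n)\nabla_cF(n)-n_c\nabla_cF(n-e_c)\big]$$
is irreducible and reversible for $\pi_W$. Its Dirichlet form is $\mathcal E(F)=\mathbb E\sum_c\lambda_c(\nabla_cF)^2$.

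Put $\lambda_{cc'}(n)=\nu_c\nu_{c'}W(n+e_c+e_{c'})/W(n)$. Expand $(\mathcal LF)^2$, and remove each factor $n_c$ using the identity $\mathbb E[n_cX(n)]=\mathbb E[\lambda_c(n)X(n+e_c)]$. The result is
$$\mathbb E(\mathcal LF)^2=\mathcal E(F)+\mathbb E\sum_{c,c'}\lambda_{cc'}(\nabla_c\nabla_{c'}F)^2+\mathbb E\sum_{c,c'}(\lambda_c\lambda_{c'}-\lambda_{cc'})\nabla_cF\,\nabla_{c'}F .$$
The last term is nonnegative by (3). So every nonzero eigenvalue of $-\mathcal L$ is at least one, which is (a).

(b) For linear $F$, part (a) says that $\operatorname{Cov}(n)\preceq\operatorname{diag}(\mathbb En_c)$. This holds at every rate vector. It is equivalent to the concavity of $\nu\mapsto\log\sum_nW(n)\nu^n/n!$. The tangent inequality at $\nu$, evaluated at $\nu e^a$, is (b).

(c) Draw $n$ from $\mu$ or from $\pi_W$, and give each request an independent uniform label in $[0,1]$. Let $m(p)$ count the requests with label at most $p$. Let $h(p)$ be the relative entropy between the two laws of $m(p)$. Thus $h(0)=0$ and $h(1)=\mathrm{KL}(\mu\|\pi_W)$.

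Let $\alpha_c$ and $\alpha'_c$ be the conditional means of $n_c-m_c(p)$ given $m(p)$, under $\mu$ and $\pi_W$ respectively. In the two cases, $m(\cdot)$ is a pure birth process with rates $\alpha_c/(1-p)$ and $\alpha_c'/(1-p)$. Given $m(p)$, its past has the same law in both cases, so $h(p)$ is also the relative entropy of the paths up to $p$. With $\psi(x,x')=x\log(x/x')-x+x'\ge0$, this gives
$$(1-p)\,h'(p)=\mathbb E_\mu\sum_c\psi(\alpha_c,\alpha'_c).$$

Under $\pi_W$, given $m(p)=m$, the vector $n-m$ has the law associated with the admissible weight $W(m+\cdot)$ and the rates $(1-p)\nu$. By (b) and the entropy inequality, the relative entropy between the two conditional laws is at least $\sum_c\psi(\alpha_c,\alpha_c')$. The chain rule now gives $h(1)-h(p)\ge(1-p)h'(p)$.

Hence $(h(1)-h(p))/(1-p)$ is nondecreasing. As $p\uparrow1$, the two birth rates tend to $r_c$ and $\lambda_c$. So
$$h(1)\le\lim_{p\uparrow1}h'(p)=\mathbb E_\mu\sum_c\psi(r_c,\lambda_c).$$
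Finally, $\psi(r,\lambda)\le\psi(r,\lambda)+\psi(\lambda,r)=(r-\lambda)\log(r/\lambda)$. ∎

### C. Proof of Lemma 3

(a) The indicator $\mathbf 1\{c\in S^\sigma(n+\sigma N(x))\}$ is monotone in $x$. If it can never change, then $Y_c$ is constant. Otherwise it changes at a time $\Theta\in(0,\infty)$ with a continuous law, and $\{\Theta\le x\}$ is an increasing event of $N(x)$.

Since $N(kx)$ is a sum of $k$ independent copies of $N(x)$, we have $\Pr(\Theta>kx)\le\Pr(\Theta>x)^k$. If $x_0$ is a median of $\Theta$, it follows that
$$\Pr(\Theta>kx_0)\le2^{-k},\qquad\Pr(\Theta\le x_0/k)\le1-2^{-1/k}\le1/k .$$
So $\operatorname{Var}(\log\Theta)$ is bounded by a universal constant. The claim follows because $Y_c$ is a $(1/K)$-Lipschitz function of $\log\Theta$.

(b) Let $q(x)=\Pr(c'\in S^+(n+N(x)))$. The second differences of $\operatorname{def}$ are nonnegative and symmetric in $c,c'$. The sum in (b) therefore equals
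$$\sum_c\mathbb E_\xi\big[Y_{c'}(n+e_c,\xi)-Y_{c'}(n,\xi)\big]=\int_0^\beta q'(w(y))\,dy=\int_{w(0)}^{w(\beta)}\frac{q'(x)}{Kx}\,dx\le\frac1{Kw(0)}.$$

(c) Fix $h,\gamma,\varepsilon_0\in(0,1)$. For $y\in[0,\beta]$, put $m=n+\sigma\xi_y$ and $m'=n+\sigma\xi_{y+h}$. Consider the concave function
$$z\mapsto\sum_c(m_c+\sigma\gamma)z_c-U\sum_b\max_{c\in\mathcal J_b}z_c,\qquad z\in[0,1]^{\mathcal C}.\tag{13}$$
It equals the mean of $g_m(S)+\sigma\gamma|S|$, where $S=\{c:z_c>v\}$ and $v$ is uniform on $[0,1]$. Its maximum is therefore the maximum of this set function.

Run $k$ steps of projected supergradient ascent on (13) from $z=0$, with step size $k^{-1/2}$, splitting ties evenly within each box. Let $z(m)$ be the average of the iterates. Its coordinate $c$ depends only on the data within distance $2k$ of $c$. The standard bound for this method shows that $z(m)$ is suboptimal by at most
$$\frac{C+\sum_c(|m_c|+1+L)^2}{2\sqrt k}.$$
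For a large constant $k$, the mean of this bound is at most $\varepsilon_0C$. Define
$$\tilde Y_c=\int_0^\beta z_c(n+\sigma\xi_y)\,dy,$$
and let $S$ be the random level set of $z(m)$. Then
$$\mathbb E[\operatorname{def}(m)-g_m(S)]\le(\varepsilon_0+\gamma)C,\tag{14}$$
and
$$\sum_c\mathbb E|Y_c-\tilde Y_c|\le\int_0^\beta\mathbb E|S\triangle S^\sigma(m)|\,dy .$$

The increment $\xi_{y+h}-\xi_y$ is independent of $(m,S)$. Its coordinates are Poisson with a common mean $\omega\ge\omega_0:=w(h)-w(0)>0$.

*Case $\sigma=+$.* Supermodularity gives $g_m(S\cup S^+(m))\ge g_m(S)$. Near-optimality in (13) then yields $\mathbb E|S^+(m)\setminus S|\le\varepsilon_0C/\gamma$.

Let $\chi$ be the restriction of the increment to $S$. Raise its intensity continuously from $0$ to $\omega$, and use (2) and the monotonicity of $S^+$. Conditionally on $(m,S)$,
$$g_m(S)+\omega|S|\le\mathbb E\operatorname{def}(m+\chi)\le\operatorname{def}(m)+\omega\,\mathbb E|S\cap S^+(m')|.$$
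By (14), $\mathbb E|S\setminus S^+(m')|\le(\varepsilon_0+\gamma)C/\omega_0$.

*Case $\sigma=-$.* Here $g_m(S\cap S^-(m))\ge g_m(S)$, so $\mathbb E|S\setminus S^-(m)|\le\varepsilon_0C/\gamma$.

Let $\chi$ be the restriction of the increment to the complement of $S$. In the same way,
$$g_m(S)\le\mathbb E\operatorname{def}(m-\chi)\le\operatorname{def}(m)-\omega\,\mathbb E|S^-(m')\setminus S|.$$
By (14), $\mathbb E|S^-(m')\setminus S|\le(\varepsilon_0+\gamma)C/\omega_0$.

In either case, $S\triangle S^\sigma(m)$ is covered by the two sets just bounded and by $S^\sigma(m)\triangle S^\sigma(m')$. By monotonicity, each content lies in this last set for a range of $y$ of length at most $h$. Hence
$$\sum_c\mathbb E|Y_c-\tilde Y_c|\le\Big(\frac{\beta\varepsilon_0}\gamma+\frac{\beta(\varepsilon_0+\gamma)}{\omega_0}+h\Big)C .$$
Choosing $h$, then $\gamma$, then $\varepsilon_0$ small makes this at most $\eta C$. ∎
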